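# WHEN WEAK CONVERGENCE OF NEAREST NEIGHBOR ESTIMATES OF INTEGRALS IMPLIES STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Draw an independent sample from a probability measure $\mu$ on a separable metric space, and estimate $\int f\,d\mu$ by weighting each $f(X_i)$ with the measure of the nearest neighbor cell of $X_i$. Ties are broken by a fixed order. Suppose that, for one finite $p$, the estimate is consistent in probability for all $f\in L^p(\mu)$. We prove that it is then consistent almost surely for all bounded $f$. Boundedness is the exact limit: every unbounded distribution on $[0,\infty)$ with finite mean is the law of $f(X_1)$ in a counterexample, which can be placed in any infinite-dimensional Banach space. More generally, a sharp integral test on the tail of $f$ tells how many of the largest error terms must be deleted before a strong law is guaranteed.

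## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent observations from a Borel probability measure $\mu$ on a separable metric space $(M,\rho)$. Fix a Borel injection $\iota:M\to R$. Write $x\prec_y x'$ when $(\rho(y,x),\iota(x))$ precedes $(\rho(y,x'),\iota(x'))$ lexicographically. The nearest neighbor of $y$ is the first of $X_1,\ldots,X_n$ in this order, the smallest index being preferred among equal observations. Let $A_{ni}$ be the set of points whose nearest neighbor is $X_i$, and put
$$I_n(f)=\sum_{i=1}^n f(X_i)\,\mu(A_{ni}),\qquad I(f)=\int f\,d\mu .$$
Then
$$|I_n(f)-I(f)|\le J_n(f)=\sum_{i=1}^n\int_{A_{ni}}|f(X_i)-f(y)|\,\mu(dy). \tag{1}$$
For $1\le p\le\infty$, consider the weak law

$(W_p)$: $\;I_n(g)\to I(g)$ in probability for every $g\in L^p(\mu)$.

On the real line, $(W_1)$ holds for all $\mu$ (Stone, 1977). Using order statistics and the density theorem, Devroye (1981) strengthened this to $J_n(f)\to0$ a.s. for bounded $f$. For nonatomic $\mu$ he also covered $f\in L^p(\mu)$, $p>1$. We determine how much of this strengthening survives when nothing is known about the space except the weak law itself.

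Some hypothesis is needed, since nearest neighbor methods can be inconsistent in infinite dimensions (Cérou and Guyader, 2006, building on Preiss, 1979). Strong laws for $k$ nearest neighbors, $k\to\infty$, have been derived from Euclidean geometry (Devroye, Györfi, Krzyżak and Lugosi, 1994), from the differentiation property (Chaudhuri and Dasgupta, 2014), and from conditions on the Nagata dimension (Kumari and Pestov, 2024). With ties broken by index, the strong law for bounded $f$ has also been studied under the name Mycielski-regularity (Bass, 2011). Györfi, Pestov, Walk and Weiss (2026) give conditions on $\mu$ for mean square consistency in metric spaces, and an unbounded function whose mean square error diverges. We know of no earlier strong law whose only hypothesis is $(W_p)$, and of no earlier counterexample that satisfies $(W_1)$.

For a finite sum $S$ of nonnegative terms, let $S^{(b)}$ be what remains after the $b$ largest terms are deleted. Our main results are the following.

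**Theorem 1.** *Let $\mu$ satisfy $(W_p)$ for some $p<\infty$, and let $b\ge0$ be an integer. If $f$ is a Borel function with*
$$\int_{1<s<\|f\|_\infty}\left(\frac{\log s}{\log\,(e/\mu(|f|>s))}\right)^{b}\frac{ds}{s}<\infty, \tag{2}$$
*then $J_n^{(b)}(f)\to0$ a.s. In particular, $J_n(f)\to0$ and $I_n(f)\to I(f)$ a.s. for every bounded $f$.*

**Theorem 2.** *Let $b\ge0$ be an integer. Let $Q$ be a distribution on $[0,\infty)$ with finite mean such that (2) fails for functions with law $Q$. Every infinite-dimensional Banach space carries a nonatomic, compactly supported $\mu$ satisfying $(W_1)$, and a function $f\ge 0$ with law $Q$, for which*
$$\limsup_{n\to\infty} I_n^{(b)}(f)=\limsup_{n\to\infty} J_n^{(b)}(f)=\infty\quad\text{a.s.}$$

For $b=0$, condition (2) says exactly that $f\in L^\infty(\mu)$. Thus Devroye's theorem for bounded functions holds wherever Stone's weak law does, and this is true of no larger class defined by the distribution of $|f|$. For unbounded $f$, the least $b$ satisfying (2) is as follows.

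| Law of $f(X_1)$ | Least $b$ |
|---|---|
| normal or exponential | $1$ |
| lognormal | $2$ |
| tail $\exp(-\log^\alpha s)$, $\alpha>1$ | $\lfloor 1/(\alpha-1)\rfloor+1$ |
| Pareto | none |

Tests for trimmed strong laws of ordinary averages go back to Mori (1976).

The obstruction comes from rare observations with very large cells. Lemma 2 shows that, under the weak law, the points able to hold such a cell at sample size $n$ are met with probability $O(1/\log n)$. Along $n=2^k$ this bound is not summable, but its square is.

In Section 3 we treat discrimination and show that $p=\infty$ cannot be allowed in Theorem 1. In Section 4 we show that convergence in the mean on $L^1(\mu)$ rules out all counterexamples.

## 2. PROOFS

The support of $\mu$ has measure one, and the sample sequence is a.s. dense in it. Hence $J_n(\phi)\to0$ a.s. for bounded continuous $\phi$. These functions are dense in $L^p(\mu)$ for $p<\infty$, and
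$$J_n(f)\le J_n(\phi)+\|f-\phi\|_1+I_n(|f-\phi|). \tag{3}$$
In Lemmas 1–3 we assume $(W_p)$ with $p<\infty$.

**Lemma 1.** *For each $\delta>0$ there is a constant $C(\delta)$ such that $P(I_n(g)>C(\delta)\|g\|_p)\le\delta$ for all $n$ and all $g\in L^p(\mu)$. Moreover, $J_n(f)\to0$ in probability for all $f\in L^p(\mu)$.*

**Proof of Lemma 1.** Each $I_n$ is a continuous linear map from $L^p(\mu)$ to the space of random variables with convergence in probability. The sequence converges pointwise, so it is equicontinuous by the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6). This is the first claim. The second follows from (3). ∎

It is convenient to replace distances by ranks. As in Devroye, Györfi, Krzyżak and Lugosi (1994), we give each observation and each query point an extra independent uniform coordinate. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $[0,1)$. With $\langle\cdot\rangle$ denoting the fractional part, define the rank
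$$u((y,\beta),(x,\alpha))=\mu\{z:z\prec_y x\}+\langle\alpha-\beta\rangle\,\mu(\{x\}).$$
We suppress the extra coordinates from now on. Three facts will be used.

(a) For every $y$, the variable $u(y,X_1)$ is uniform on $[0,1]$. This is the randomized probability integral transform, applied to the distance and, on each atom of the distance, to $\iota(X_1)$.

(b) The function
$$m_n(x)=\nu\{y:u(y,x)\le 1/n\}$$
does not depend on the extra coordinate of $x$, and $\int m_n\,d\mu=1/n$. In the absence of ties, $nm_n$ is the fixed-mass density of Györfi, Pestov, Walk and Weiss (2026).

(c) Let $B_{ni}$ be the set of $y$ for which $X_i$ has strictly the smallest rank among $X_1,\ldots,X_n$. Almost surely these sets form a partition up to a $\nu$-null set, and the nearest neighbor of $y\in B_{ni}$ is located at $X_i$. Replacing $(A_{ni},\mu)$ by $(B_{ni},\nu)$ therefore leaves $I_n$ and $J_n$ unchanged. It only splits the terms of repeated observations, which cannot decrease $J_n^{(b)}$.

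We also use the inequality of Efron and Stein (1981) in the following form. If $Z$ is a square integrable function of independent variables and $Z_i$ does not involve the $i$-th variable, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$.

**Lemma 2.** *Let $H_n=\{m_n>n^{-1/(2p)}\}$. For all large $n$,*
$$\mu(H_n)\le \frac{20p}{n\log n}.$$

**Proof of Lemma 2.** Put $C=C(1/60)$, $a=6Cn^{-1/p}$, $G=\{m_n>a\}$ and $v=\mu(G)$. We first show that $v<1/n$. Suppose that $nv\ge1$, and let
$$S=\sum_{i\le n:\,X_i\in G}\frac{\nu\{y\in B_{ni}:u(y,X_i)\le1/n\}}{m_n(X_i)} .$$
Each fraction is at most one. By (a), its conditional mean given $X_i$ is at least $(1-1/n)^{n-1}\ge1/e$. Thus $ES\ge nv/e$ and $ES^2\le2(nv)^2$. The Paley–Zygmund inequality gives
$$P\big(S>nv/(2e)\big)\ge1/(8e^2)>1/60 .$$
On this event, $I_n(1_G)\ge aS>Cn^{-1/p}nv\ge Cv^{1/p}$. This contradicts Lemma 1, so $v<1/n$.

Now let $n\ge4$ be so large that $H_n\subset G$, and suppose that $t=\mu(H_n)>20p/(n\log n)$. Put $N=\lceil1/t\rceil$ and $K=N/n$, so that $K\le(\log n)/(10p)$. We will contradict Lemma 1 at sample size $N$.

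With probability at least $1-1/e$, one of $X_1,\ldots,X_N$ lies in $H_n$. Condition on the indices and values of those $X_i$, $i\le N$, that lie in $G$, and assume that one of them, $x$, lies in $H_n$. The remaining observations are independent, with law $\nu'=\nu(\cdot\mid G^c)\le\frac n{n-1}\nu$. Put
$$\Gamma=\{y:u(y,x)\le1/n\},\qquad m=\nu(\Gamma)>n^{-1/(2p)} .$$
Let $Z$ be the measure of the set of $y\in\Gamma$ for which none of the remaining observations has rank at most $1/n$. These points have their nearest neighbor in $G$, so $I_N(1_G)\ge Z$. Conditionally,
$$EZ\ge m\Big(1-\frac1{n-1}\Big)^N\ge me^{-2K}\ge m\,n^{-1/(5p)} .$$

Deleting a remaining observation $z$ changes $Z$ by at most $\nu\{y\in\Gamma:u(y,z)\le1/n\}$. This quantity is at most $a$ because $z\notin G$, and its $\nu'$-mean is at most $m/(n-1)$. By the Efron–Stein inequality, $\operatorname{Var}Z\le2Kam$. Therefore
$$\operatorname{Var}Z/(EZ)^2\le12CKn^{-1/(10p)}\le 1/8$$
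for large $n$. Chebyshev's inequality now gives, unconditionally,
$$P\big(I_N(1_G)\ge\tfrac12n^{-7/(10p)}\big)\ge\tfrac12(1-1/e).$$
Since $C\|1_G\|_p\le Cn^{-1/p}$, this contradicts Lemma 1 for large $n$. ∎

In the next lemma the observations may carry marks $Y_i$, the pairs $(X_i,Y_i)$ being independent and identically distributed.

**Lemma 3.** *Let $b\ge1$, and let $\lambda_k\ge0$ satisfy $\sum_k(\lambda_k/k)^{b+1}<\infty$. Let $F_k$ be measurable functions with $0\le F_k\le e^{\lambda_k}$, and put*
$$S_n=\sum_{i=1}^n\int_{B_{ni}}F_k(y,X_i,Y_i)\,\nu(dy),\qquad 2^k\le n<2^{k+1}.$$
*If $S_n$ converges in probability to a constant $\tau$, then $\limsup S_n^{(b)}\le\tau$ a.s.*

**Proof of Lemma 3.** For large $k$ put $K_k=\lambda_k+2\log k$ and $r=\lfloor2^k/K_k\rfloor$. Since $\lambda_k=o(k)$, we have $r=n^{1-o(1)}$ and $e^{\lambda_k}=n^{o(1)}$ for $2^k\le n<2^{k+1}$.

By Lemma 2, the number of $i<2^{k+1}$ with $X_i\in H_r$ is binomial with mean $O(K_k/k)$. It is therefore zero with probability tending to one. It exceeds $b$ with probability $O((K_k/k)^{b+1})$, which is summable. So, almost surely, it is at most $b$ for all large $k$.

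Next let $R_k=\nu\{y:u(y,X_i)>1/r\text{ for all }i\le2^k\}$. Then $E(e^{\lambda_k}R_k)\le e^{\lambda_k-K_k}=k^{-2}$, so $e^{\lambda_k}R_k\to0$ a.s.

For each $y$, consider the indices $i\le n$ with $X_i\notin H_r$ and $u(y,X_i)\le1/r$. Let $\Phi(y)=F_k(y,X_i,Y_i)$ for the one of smallest rank, and let $\Phi(y)=0$ if there is none. Put $Z_n=\int\Phi\,d\nu$. The preceding remarks show that $P(Z_n\le S_n)\to1$, and that almost surely
$$S_n^{(b)}\le Z_n+e^{\lambda_k}R_k\quad\text{for all large }n. \tag{4}$$

Let $D_i$ be $Z_n$ minus its value after deletion of the $i$-th observation. Then $|D_i|\le\Delta(X_i)$, where $\Delta=e^{\lambda_k}m_r1_{H_r^c}$. By (b),
$$\sup\Delta\le e^{\lambda_k}r^{-1/(2p)},\qquad E\Delta(X_1)\le e^{\lambda_k}/r .$$
In the natural filtration, the martingale differences of $Z_n$ are $E(D_i|\mathcal F_i)-E(D_i|\mathcal F_{i-1})$. They are bounded by $B=2\sup\Delta$, and their conditional variances add up to at most $V=nE\Delta^2(X_1)$. Under these two conditions, the inequality of Freedman (1975) states that
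$$P(|Z_n-EZ_n|>\varepsilon)\le2\exp\big(-\varepsilon^2/(2V+2B\varepsilon)\big).$$
Both $B$ and $V$ are at most $n^{-1/(2p)+o(1)}$. The bound is thus summable in $n$, and $Z_n-EZ_n\to0$ a.s. Since $P(Z_n\le S_n)\to1$, we must have $\limsup EZ_n\le\tau$. Now use (4). ∎

**Proof of Theorem 1.** First let $b\ge1$. For $0<t<1$ put $h(t)=\inf\{s\ge0:\mu(|f|>s)\le t\}$. Then $h(t)>s$ if and only if $t<\mu(|f|>s)$. By Fubini's theorem,
$$\int_0^1\Big(\frac{\log^+h(t)}{\log(e/t)}\Big)^{b+1}\frac{dt}t$$
equals $(b+1)/b$ times the integral in (2). As $h$ is monotone, (2) is equivalent to
$$\sum_{k\ge1}\big(k^{-1}\log^+h(2^{-k})\big)^{b+1}<\infty. \tag{5}$$
In particular $h(2^{-k})\le e^{o(k)}$, so $f\in L^p(\mu)$.

Put $h_k=h(4^{-k})$, and apply Lemma 3 with
$$F_k(y,x)=\min(|f(x)-f(y)|,2h_k),\qquad \lambda_k=\log^+(2h_k).$$
Its series condition follows from (5), and $S_n\le J_n(f)\to0$ in probability by Lemma 1. Hence $S_n^{(b)}\to0$ a.s. By the Borel–Cantelli lemma, almost surely $\max_{i<2^{k+1}}|f(X_i)|\le h_k$ for all large $k$. For such $k$,
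$$J_n^{(b)}(f)\le S_n^{(b)}+\int_{|f|>h_k}|f|\,d\mu .$$
The last integral tends to zero because $\mu(|f|>h_k)\le4^{-k}$.

If $b=0$, then $f$ is essentially bounded and (2) also holds with $b=1$. It remains to show that the largest term of $J_n(f)$ tends to zero, and for this it suffices that
$$\sum_{i=1}^n\mu^2(A_{ni}\setminus\{X_i\})\to0\quad\text{a.s.} \tag{6}$$
This sum is the $\mu\times\mu$ measure of the pairs $(y,y')$ that have a common nearest neighbor different from both. Almost surely, the sample sequence is dense in the support and contains every atom. Then each pair of distinct points of the support eventually drops out, and so does each pair $(y,y)$ with $y$ an atom. The other pairs form a null set, and (6) follows by dominated convergence. ∎

We turn to the counterexamples. Like the example of Preiss (1979), they are built on a tree, with small sets placed unusually close to many points. Here the small sets must also be rare enough to leave the weak law intact.

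Let $\mu$ be the fair coin-tossing measure on $\Sigma=\{0,1\}^{\mathbb N}$. A cylinder of depth $j$, or *$j$-cylinder*, consists of the sequences that begin with a given word of length $j$. Let $|x\wedge y|$ be the length of the common initial word of $x$ and $y$.

Choose integers $0=\ell_1<\ell_2<\cdots$. At each *stage* $q\ge1$ choose finitely many triples $(H,T,k)$. The *hub* $H$ and its *territory* $T\supset H$ are cylinders, and the *level* $k$ is an integer with
$$\ell_q\le\operatorname{depth}T\le k\le\operatorname{depth}H<\ell_{q+1}.$$
Triples of the same level must have disjoint territories. A triple *links* two points if one lies in $H$ and the other in $T$. Let $c(x,y)$ be the maximum of $|x\wedge y|$ and the levels of all triples that link $x$ and $y$.

**Lemma 4.** *Every infinite-dimensional Banach space contains a homeomorphic copy of $\Sigma$ in which $c(y,x)>c(y,x')$ implies $\|y-x\|<\|y-x'\|$.*

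**Proof of Lemma 4.** Let $x^q$ be the initial word of $x$ of length $\ell_{q+1}$. Suppose that $\ell_q\le|x\wedge y|<\ell_{q+1}$. Triples of later stages cannot link $x$ and $y$, and those of earlier stages have levels below $\ell_q$. Hence $\ell_q\le c(x,y)<\ell_{q+1}$, and $c(x,y)$ is a symmetric function $c_q(x^q,y^q)$. Set $c_q=0$ on all other pairs of words of length $\ell_{q+1}$.

We perturb a regular simplex, a standard device (see Bilu and Linial, 2005). For small $\varepsilon>0$ the matrix $\mathrm{Id}+\varepsilon c_q$ is positive definite. It is then the Gram matrix of distinct unit vectors $z_q(w)$ with squared distances $2-2\varepsilon c_q(w,w')$, $w\ne w'$.

By the theorem of Dvoretzky (1961), the Banach space contains Euclidean spaces of every finite dimension with distortion arbitrarily close to one. We may thus take the $z_q(w)$ in the Banach space, distinct and of norm at most $2$, with all strict inequalities between their distances preserved. Let $\gamma_q\in(0,1]$ be a lower bound for the positive differences between these distances, the distance zero included. Put
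$$\Psi(x)=\sum_q\theta_qz_q(x^q),\qquad\theta_1=1,\quad\theta_{q+1}=\theta_q\gamma_q/20 .$$
The map $\Psi$ is continuous. Whenever $|x\wedge y|\ge\ell_q$, the distance $\|\Psi(x)-\Psi(y)\|$ is within $\theta_q\gamma_q/4$ of $\theta_q\|z_q(x^q)-z_q(y^q)\|$. Hence $\Psi$ is injective. The required implication follows by taking $q$ with $\ell_q\le|y\wedge x'|<\ell_{q+1}$. ∎

Identify $\Sigma$ with this copy, and call a set *empty* if it contains no observation. However ties are broken, the nearest neighbor $X_i$ of $y$ maximizes $c(y,X_i)$. Consequently,
$$c(y,X_i)=j\quad\text{implies that the $(j+1)$-cylinder of $y$ is empty.} \tag{7}$$
Say that $y$ is *captured* at level $k$ if its nearest neighbor $X_i$ satisfies $c(y,X_i)=k$, with $X_i\in H$ and $y\in T$ for some triple $(H,T,k)$. Let $\sigma_n$ be the measure of the set of captured points.

**Lemma 5.** *If $P(\sigma_n>0)\to0$, then $(W_1)$ holds. If $E\sigma_n\to0$, then $J_n(f)\to0$ in probability for all bounded $f$.*

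**Proof of Lemma 5.** Suppose that $y$ is not captured and that its nearest neighbor $X_i$ has $c(y,X_i)=j$. Then either $|y\wedge X_i|=j$, or $y$ lies in the hub of the unique triple of level $j$ whose territory contains $X_i$. Given $X_i$, this confines $y$ to a set of measure at most $2^{1-j}$. Also,
$$\sum_{j\ge0}2^{1-j}\,n(1-2^{-j-1})^{n-1}\le8\int_0^1n(1-s)^{n-1}ds=8. \tag{8}$$
By (7) and (8), for $g\ge0$ the contribution of the uncaptured points to $I_n(g)$ has mean at most $8\|g\|_1$. The contribution of the captured points vanishes when $\sigma_n=0$, and it is at most $\|g\|_\infty\sigma_n$ for bounded $g$. Both claims follow from (3). ∎

Below, the observations arrive at the jump times of an independent Poisson process $N(s)$ of rate one. Arrivals in disjoint sets are then independent, and a set $A$ is empty at time $s$ with probability $e^{-s\mu(A)}$.

**Proof of Theorem 2.** Let $h$ be the nonincreasing quantile function of $Q$, and put $\lambda_k=\min(k,\log^+h(2^{-k}))$. Since (2) fails, $Q$ is unbounded and $\lambda_k\uparrow\infty$. Moreover $\sum_k(\lambda_k/k)^{b+1}=\infty$. This is obvious for $b=0$, and it follows from the equivalence of (2) and (5) for $b\ge1$.

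At stage $q$ use the $b+1$ territories $T_{qi}$ given by the words $0^{\ell_q+i}1$, $0\le i\le b$. As levels take a finite set $\Lambda_q$ of integers such that
$$\lambda_k\ge4(\ell_q+b+1)\ \text{ for }k\in\Lambda_q,\qquad\sum_{k\in\Lambda_q}(2^{-q-4}\lambda_k/k)^{b+1}\ge1. \tag{9}$$
For $k\in\Lambda_q$, obtain the hub $H_{ki}$ by extending the word of $T_{qi}$ with $0\cdots01$ to length $k+q+\lceil\log_2k\rceil$. Choose $\ell_{q+1}$ larger than all these lengths. The territories of all stages are pairwise disjoint, as are the hubs, and
$$2^{-k-q-1}/k\le\mu(H_{ki})\le2^{-k-q}/k. \tag{10}$$
In particular, the union $U_k$ of the hubs of level at least $k$ satisfies $\mu(U_k)=o(2^{-k}/k)$.

*The weak law.* Let $\kappa$ be the largest integer with $4\kappa2^\kappa\le n$. Among the first $n$ observations, one falls in $U_{\kappa+1}$ with probability at most $n\mu(U_{\kappa+1})\to0$. Some $(\kappa+1)$-cylinder is empty with probability at most $2^{\kappa+1}e^{-2\kappa}\to0$. Outside these two events no point is captured, by (7). Lemma 5 gives $(W_1)$.

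*The function.* Since $\mu$ is nonatomic and the $U_k$ decrease to a null set, there is a uniform $(0,1)$ variable $\zeta$ on $\Sigma$ with $\zeta\le\mu(U_k)$ on $U_k$ for all $k$. Put $f=h(\zeta)$ on $\Sigma$ and $f=0$ elsewhere. Then $f$ has law $Q$, and $f\ge e^{\lambda_k}$ on $U_k$ for all large $k$.

*Divergence.* For $k\in\Lambda_q$ put $s_k=\lambda_k2^k/4$. Call $k$ *successful* if all $b+1$ hubs of level $k$ are occupied at time $s_k$. By (10) and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, this has probability at least $(2^{-q-4}\lambda_k/k)^{b+1}$. These events are independent, so by (9) infinitely many levels are successful, almost surely.

The number of empty $k$-cylinders in $T_{qi}$ at time $s_k$ is binomial. By (9) its mean is
$$2^k\mu(T_{qi})e^{-\lambda_k/4}\ge2^ke^{-\lambda_k/2}\ge(2/\sqrt e)^k .$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely it is at least half its mean for all large levels $k$ and all $i$. Since $\mu(U_k)=o(e^{-k/2})$, the points of $T_{qi}\setminus U_k$ whose $k$-cylinder is empty eventually have measure at least $e^{-\lambda_k/2}/4$.

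Let $k$ be large and successful, let $y$ be such a point, and let $x$ be its nearest neighbor at time $s_k$. As $H_{ki}$ is occupied, $c(y,x)\ge k>|y\wedge x|$. So a triple of level at least $k$ links $x$ and $y$. Since $y\notin U_k$, its hub contains $x$ and its territory is $T_{qi}$. Thus $x\in T_{qi}\cap U_k$.

It follows that for $n=N(s_k)$, the terms of $I_n(f)$ whose observations lie in $T_{qi}$ add up to at least $e^{\lambda_k/2}/4$. This holds for $b+1$ disjoint territories, and deleting $b$ terms leaves one of them untouched. Hence $\limsup I_n^{(b)}(f)=\infty$ a.s. Finally, $J_n^{(b)}(f)\ge I_n^{(b)}(f)-I(f)$. ∎

## 3. THE NEAREST NEIGHBOR RULE

Let $(X,Y),(X_1,Y_1),\ldots$ be independent copies of an $M\times\{0,1\}$-valued pair, where $X$ has law $\mu$, and put $\eta(x)=P(Y=1|X=x)$. The nearest neighbor rule predicts $Y_i$ on $A_{ni}$. Its error probability given the data is
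$$L_n=\sum_{i=1}^n\int_{A_{ni}}F(y,Y_i)\,\mu(dy),\qquad F(y,Y_i)=\eta(y)+Y_i(1-2\eta(y)).$$
Wagner (1971) and Fritz (1975) obtained almost sure convergence of $L_n$ in $R^d$ under continuity conditions. Devroye (1981) obtained it on the line for all nonatomic $\mu$ and all $\eta$. In metric spaces, Cesari and Colomboni (2021) derive convergence of $EL_n$ from the differentiation property.

**Theorem 3.** *(i) If $\mu$ is nonatomic and satisfies $(W_p)$ for some $p<\infty$, then for every $\eta$,*
$$L_n\to\tau=2E(\eta(X)(1-\eta(X)))\quad\text{a.s.}$$
*(ii) Every infinite-dimensional Banach space carries a nonatomic, compactly supported $\mu$ satisfying $(W_\infty)$, and a $\{0,1\}$-valued $\eta$, such that $L_n\to0$ in probability and $\limsup L_n=1$ a.s.*

In (ii) we have $L_n=J_n(\eta)$, whose largest term tends to zero by (6). So Theorem 1 fails for $p=\infty$, whatever the value of $b$. Kumari and Pestov (2024) showed that random tie-breaking at an atom can destroy strong consistency. Part (ii) involves neither atoms nor noisy labels.

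**Proof of Theorem 3.** (i) Given $X_1,\ldots,X_n$, the mean of $L_n$ is within $J_n(\eta)$ of $\tau$, and its variance is at most $\sum_i\mu^2(A_{ni})$. By Lemma 1 and (6), $L_n\to\tau$ in probability. The observations are distinct, so $B_{ni}=A_{ni}\times[0,1)$ up to null sets. Lemma 3 with $b=1$ and $\lambda_k=0$, together with (6), gives $\limsup L_n\le\tau$ a.s. The same argument for $1-F$ gives $\liminf L_n\ge\tau$ a.s.

(ii) We use the construction of Section 2. At stage $q$ let every $\ell_q$-cylinder be a territory. The levels are the integers $k$ with $2\ell_q+2q\le k\le k_q$, where $k_q$ is chosen below. The hub of level $k$ in a territory is obtained by extending its word with $0\cdots01$ to length $k+q$. The hubs of one stage are disjoint, and their union $V_q$ satisfies $\mu(V_q)\le2^{-\ell_q-q}$.

Call $k$ successful if all $2^{\ell_q}$ hubs of level $k$ are occupied at time $s_k=2^{k-q}$. Within a stage these events are independent, and all have the same positive probability $(1-\exp(-4^{-q}))^{2^{\ell_q}}$. Choose $k_q$ so that some level of stage $q$ is successful with probability at least $1-2^{-q}$. Then choose $\ell_{q+1}>k_q+q$.

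By (7),
$$E\sigma_n\le\sum_q\ \sum_{k\text{ of stage }q}n2^{-k-q}(1-2^{-k-1})^{n-1}.$$
Each term tends to zero, and by (8) the stages from $q$ on contribute at most $2^{2-q}$. Hence $E\sigma_n\to0$, and Lemma 5 gives $(W_\infty)$.

Almost every $x$ lies in only finitely many $V_q$. Let $\eta(x)$ be the parity of their number, and let $\eta=0$ on the exceptional null set. Then $L_n=J_n(\eta)\to0$ in probability by Lemma 5.

Almost surely, for all large $q$, the set $V_q$ is empty at time $2^{\ell_q}$, and stage $q$ has a successful level $k$ with $n=N(s_k)\le2s_k$. For such $q$ and $k$, every $V_{q'}$ with $q'>q$ is empty at time $s_k$. The occupied $k$-cylinders have total measure at most $2^{1-q}$, and so does $\bigcup_{q'\ge q}V_{q'}$.

Let $y$ lie outside these two sets, and let $x$ be its nearest neighbor. As before, $c(y,x)\ge k>|y\wedge x|$. This forces $x$ to lie in $V_q$ and in the $\ell_q$-cylinder of $y$. The two points therefore belong to the same sets $V_{q'}$ with $q'<q$, and to none with $q'>q$, while only $x$ belongs to $V_q$. Thus $\eta(x)\ne\eta(y)$, and $L_n\ge1-2^{2-q}$. ∎

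## 4. REFINEMENTS

In Theorem 2, convergence in probability on $L^1(\mu)$ cannot be strengthened to convergence in the mean.

**Theorem 4.** *If $E|I_n(g)-I(g)|\to0$ for all $g\in L^1(\mu)$, then $J_n(f)\to0$ a.s. for all $f\in L^1(\mu)$.*

On the line the hypothesis is Stone's theorem. So neither $p>1$ nor the absence of atoms is needed in Lemma 3 of Devroye (1981).

**Proof of Theorem 4.** By the uniform boundedness principle, $EI_n(g)\le C\|g\|_1$ for all $n$ and all $g\ge0$. The function $v_n(x)=\int(1-u(y,x))^n\nu(dy)$ does not depend on the extra coordinate, and $EI_{n+1}(g)=(n+1)\int gv_n\,d\mu$. Hence $v_n\le C/n$ almost everywhere. By (3), it suffices to show that $\limsup I_n(g)\le6C\|g\|_1$ a.s. for every integrable $g\ge0$.

We truncate as in the classical strong law. Let $N\ge8$ run through the powers of two, and put $g_N=g1_{\{g\le4N\}}$. Almost surely, for all large $N$, $g(X_i)=g_N(X_i)$ for all $i\le4N$. Let $D$ be either of the blocks $\{1,\ldots,N\}$ and $\{N+1,\ldots,2N\}$, and put
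$$a(x)=\nu\{y:u(y,x)<\min_{j\in D}u(y,X_j)\},\qquad R_D=\sum_{i\le4N,\ i\notin D}g_N(X_i)\,a(X_i).$$
For $2N\le n\le4N$, the estimate $I_n(g_N)$ is at most the sum of the two variables $R_D$. Also $ER_D=3N\int g_Nv_N\,d\mu\le3C\|g\|_1$. Since $\sum_N\|g_N\|_2^2/N<\infty$, the result follows from Chebyshev's inequality and the Borel–Cantelli lemma once we show that
$$\operatorname{Var}R_D=O(\|g_N\|_2^2/N). \tag{11}$$

By Minkowski's inequality, $Ea^2(x)\le v_{N/2}^2(x)\le4C^2/N^2$. So the conditional variance of $R_D$ given the block $D$ has mean at most $12C^2\|g_N\|_2^2/N$.

The conditional mean is $\bar R=3N\int g_Na\,d\nu$. Put $w(y,x)=(1-u(y,x))^{N/8}$, and delete from the block one observation with value $z$. By Minkowski's inequality again, the resulting change in $\bar R$ has $L^2$ norm, given $z$, at most
$$3N\iint g_N(x)1_{\{u(y,z)\le u(y,x)\}}(1-u(y,x))^{(N-1)/2}\,\nu(dx)\nu(dy)\le3N\,(W^*Wg_N)(z),$$
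where $W$ is the operator on $L^2(\nu)$ with kernel $w$. The integral of $w$ is at most $8/N$ in $x$ and at most $8C/N$ in $y$, so Schur's test gives $\|W^*W\|\le64C/N^2$. By the Efron–Stein inequality, $\operatorname{Var}\bar R\le(192C)^2\|g_N\|_2^2/N$. This proves (11). ∎

## 5. REFERENCES

[1] Bass, J.J., *Mycielski-Regular Measures*, Ph.D. dissertation, University of North Texas, 2011.

[2] Bilu, Y. and Linial, N., "Monotone maps, sphericity and bounded second eigenvalue", Journal of Combinatorial Theory Series B 95, 283-299, 2005.

[3] Cérou, F. and Guyader, A., "Nearest neighbor classification in infinite dimension", ESAIM: Probability and Statistics 10, 340-355, 2006.

[4] Cesari, T.R. and Colomboni, R., "A nearest neighbor characterization of Lebesgue points in metric measure spaces", Mathematical Statistics and Learning, 2021; arXiv:2007.03937.

[5] Chaudhuri, K. and Dasgupta, S., "Rates of convergence for nearest neighbor classification", Advances in Neural Information Processing Systems 27, 2014.

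[6] Devroye, L., "The strong convergence of empirical nearest neighbor estimates of integrals", in *Statistics and Related Topics* (M. Csörgő, D.A. Dawson, J.N.K. Rao and A.K.Md.E. Saleh, eds.), North-Holland, Amsterdam, 1981.

[7] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., "On the strong universal consistency of nearest neighbor regression function estimates", Annals of Statistics 22, 1371-1385, 1994.

[8] Dvoretzky, A., "Some results on convex bodies and Banach spaces", Proceedings of the International Symposium on Linear Spaces, Jerusalem, 123-160, 1961.

[9] Efron, B. and Stein, C., "The jackknife estimate of variance", Annals of Statistics 9, 586-596, 1981.

[10] Freedman, D.A., "On tail probabilities for martingales", Annals of Probability 3, 100-118, 1975.

[11] Fritz, J., "Distribution-free exponential error bound for nearest neighbor pattern classification", IEEE Transactions on Information Theory 21, 552-557, 1975.

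[12] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R., "On k-nearest-neighbor regression in metric spaces", arXiv:2610.41896, 2026.

[13] Kumari, S. and Pestov, V.G., "Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II", ESAIM: Probability and Statistics 28, 2024; arXiv:2305.17282.

[14] Mori, T., "The strong law of large numbers when extreme terms are excluded from sums", Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 36, 189-194, 1976.

[15] Preiss, D., "Invalid Vitali theorems", Abstracta, 7th Winter School on Abstract Analysis, 58-60, 1979.

[16] Rudin, W., *Functional Analysis*, second edition, McGraw-Hill, New York, 1991.

[17] Stone, C.J., "Consistent nonparametric regression", Annals of Statistics 5, 595-645, 1977.

[18] Wagner, T.J., "Convergence of the nearest neighbor rule", IEEE Transactions on Information Theory 17, 566-571, 1971.
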